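# Aggregation of nested Nyström approximants as a spatially adaptive regularization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Linear aggregation of Nyström approximants was proposed as a safeguard against a poor choice of the subsampling size. We ask whether the aggregator can have a better learning rate than every choice of that size, and show that it can. Consider a kernel of Sobolev type and a target function whose smoothness, measured in $L_1$ and divided by the dimension, is $s>1$. Aggregating $l$ nested plain Nyström approximants on a second sample gives the squared error $N^{-1}(N/l)^{1/(2s)}+l/N$, up to logarithmic factors. As $l$ grows, this passes from the best rate of linear methods to the minimax rate, which kernel ridge regression misses by a power of $N$. We also prove a matching lower bound for combinations of any $l$ linear estimators, even with coefficients chosen by an oracle. The complexity is subquadratic when $s>(1+\sqrt2)/2$.

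Keywords: Nyström subsampling, linear functional strategy, spatial adaptivity, source condition, lower bound, computational complexity

## 1. Introduction

Kernel ridge regression (KRR) estimates a target function $f^\dagger:X\to\mathbb R$ from a training set $\mathbf z=\{(x_i,y_i)\}_{i=1}^N$ by minimizing

$$T^\alpha_{\mathbf z}(f)=\frac1N\sum_{i=1}^N(f(x_i)-y_i)^2+\alpha\|f\|_{\mathsf K}^2 \tag{1}$$

over the reproducing kernel Hilbert space $\mathcal H_{\mathsf K}$. For large $N$ this is expensive, and plain Nyström subsampling minimizes (1) only over the span of $m$ randomly selected functions $\mathsf K_{x_i}=\mathsf K(\cdot,x_i)$. For independent and identically distributed data we may select the first $m$. We write

$$V_m=\operatorname{span}\{\mathsf K_{x_1},\dots,\mathsf K_{x_m}\},\qquad f^\alpha_{\mathbf z,m}=\arg\min_{f\in V_m}T^\alpha_{\mathbf z}(f).$$

The proper size $m$ depends on the unknown regularity of $f^\dagger$. Kriukova, Pereverzyev and Tkachenko [9] therefore suggested trying $l$ sizes and combining the results by the linear functional strategy of [3]. They compared the error of this aggregator with that of the best linear combination, but did not estimate the latter.

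Their experiments contain two observations that their theory does not address. In one, the aggregator is more accurate than full KRR. In the other, it is more accurate than the Nyström approximant built on the union of all the subsamples. This suggests our question: *can the aggregator have a better learning rate than every single Nyström approximant, and how does its rate depend on $l$?*

Optimal rates for the Nyström method are known under Hölder source conditions [17], for low smoothness [12], and for general spectral algorithms [11, 22]. These results measure regularity in a Hilbert scale. There a properly tuned linear method is already optimal, and aggregation serves to remove the tuning [9, 16]. The general theory of aggregation (see [15] and the references there) determines the cost of learning the coefficients. It does not say how accurate the best combination is.

We measure regularity in $L_1$ instead. This suits functions with isolated singularities, such as the test function $\min\{x,1-x\}$ of [9]. On such classes the best squared error of linear estimators is of order $N^{-(2s-1)/(2s)}$, while wavelet shrinkage and total variation penalties reach $N^{-2s/(2s+1)}$ [5, 13]. We show that the intermediate rates

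$$\frac1N\Big(\frac Nl\Big)^{1/(2s)},\qquad l\le N^{1/(2s+1)}, \tag{2}$$

are, up to logarithms, the best possible for combinations of $l$ linear estimators, and that nested Nyström approximants attain them. To our knowledge both statements are new.

The proofs use several known ideas. A combination of nested least squares estimators is a blockwise shrinkage estimator [1, 14], and Peng [14] observed that negative weights help when the signal-to-noise ratios of the blocks are not monotone. We show that random subsampling itself produces this situation. Orthonormalizing $\mathsf K_{x_1},\mathsf K_{x_2},\dots$ gives a localized system in which a spatially inhomogeneous target has few large coefficients. The random order scatters them among the blocks, much as hashing does in [2]. Localization of this kind is known for the Franklin system [4] and for Cholesky factors of kernel matrices on regularly spread, specially ordered points [18]. Here it is needed for random points and an empirical inner product. We obtain it by a commutator argument in the spirit of [8].

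The upper bound is proved in section 2. Section 3 contains the lower bound and an *a posteriori* treatment of $l$. In section 4 we return to the model problem of [9].

## 2. Localization, regularity and the rate of the aggregator

Let $dx$ be the volume measure on $X$, and let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ be the norm and inner product of $L_2(X,dx)$. Put $Lu=\int_X\mathsf K_t\,u(t)\,dt$ and $A=L^{-1}$. We consider two settings.

**(a)** $X=[0,1]$ and $\mathsf K(x,t)=1+\min\{x,t\}$, as in [9]. Then $Ag=-g''$ with the boundary conditions $g'(0)=g(0)$, $g'(1)=0$. We put $d=1$, $a=2$.

**(b)** $X$ is a smooth compact $d$-dimensional submanifold of a Euclidean space, without boundary, and $L$ is an injective classical elliptic pseudodifferential operator of order $-a$, where $a>d$. The standard example is the restriction to $X$ of a Matérn kernel of index $\nu$, with $a=2\nu+d$. The algorithm does not need to know $X$.

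In both cases $\mathcal H_{\mathsf K}$ is the Sobolev space $H^{a/2}$ and $\|g\|_{\mathsf K}=\|A^{1/2}g\|$. We set $b=a/d>1$.

The inputs are drawn from a distribution $\rho_X$ whose density is bounded above and away from zero. The density need not be smooth or known. The norm of $L_2(X,\rho_X)$ is denoted by $\|\cdot\|_\rho$. The outputs are $y=f^\dagger(x)+\xi$ with $\mathbb E[\xi|x]=0$ and $\mathbb E[\xi^2|x]\le1$.

For $\gamma>0$ let

$$A_\gamma=I+\gamma A,\qquad \|g\|_{[\gamma]}^2=\|g\|^2+\gamma\|g\|_{\mathsf K}^2 .$$

Note that $A_\gamma^{-1}f=(\gamma I+L)^{-1}Lf$ is the Lavrentiev approximation of $f$. For $1<s\le b$ we denote by $\mathcal F_s$ the class of continuous functions $f$ such that

$$\|f-A_\gamma^{-1}f\|_{L_1}\le R\,\gamma^{s/b}\qquad\text{for all }\gamma>0. \tag{3}$$

Throughout, $N$ is sufficiently large. Constants, including those implicit in $\lesssim$ and $\asymp$, depend only on $X$, $\mathsf K$, $s$, $R$ and the bounds on the density.

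We need three properties of $A$. The first follows from the Gagliardo–Nirenberg inequality $\|g\|_\infty\lesssim\|g\|^{1-1/b}\|g\|_{\mathsf K}^{1/b}$:

$$\|g\|_\infty\lesssim\gamma^{-1/(2b)}\|g\|_{[\gamma]},\qquad\gamma>0. \tag{4}$$

The second is

$$\|A_\gamma^{-1}\|_{L_1\to L_1}\lesssim1,\qquad \gamma>0. \tag{5}$$

In case (a) it follows from the maximum principle and duality. In case (b) the kernel of $e^{-\tau A}$ is bounded by $C\tau(\operatorname{dist}(x,t)+\tau^{1/a})^{-d-a}$ [6, theorem 1], and $A_\gamma^{-1}=\int_0^\infty e^{-\tau}e^{-\tau\gamma A}\,d\tau$.

The third concerns commutators $\partial T=T\chi-\chi T$ with a multiplication operator $\chi$. If $x,t\in X$ and $0<h\le|x-t|$, then there is a smooth function $\chi$ that preserves the domain $D(A)$ and satisfies $\chi(x)-\chi(t)=1$ and

$$h^a\|(\partial^kA)g\|\lesssim\Big(\frac h{|x-t|}\Big)^k\|A_{h^a}g\|,\qquad g\in D(A),\quad k=1,\dots,d. \tag{6}$$

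In case (a), take a rescaled smooth step located strictly between $x$ and $t$. Then $(\partial A)g=-2\chi'g'-\chi''g$, and (6) follows from $h\|g'\|\le\|A_{h^2}g\|$. In case (b), take $\chi(u)=u\cdot(x-t)/|x-t|^2$. Each commutator with a coordinate function lowers the order by one, so $\|(\partial^kA)g\|\lesssim|x-t|^{-k}\|g\|_{H^{a-k}}$. It remains to use $h^{a-k}\|g\|_{H^{a-k}}\lesssim\|g\|+h^a\|g\|_{H^a}$.

Condition (3) is weaker than the usual source condition $f=L^{s/b}v$, $v\in L_2$. Hence $\mathcal F_s$ contains a ball of functions of classical smoothness $sd$ with support in a fixed coordinate patch. With Gaussian noise, no estimator can therefore have a squared error of smaller order than $N^{-2s/(2s+1)}$ on $\mathcal F_s$ [19]. By (5), the class $\mathcal F_b$ contains all functions $\int\mathsf K_t\,d\mu(t)$ with a signed measure $\mu$ of total variation at most $cR$. In case (b) with $s<b$, condition (3) describes the Besov space $B^{sd}_{1,\infty}$, although we shall not use this.

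We now define the aggregator. Given integers $M$ and $l$, put

$$\alpha=M^{-b},\qquad m_i=\lceil M^{i/l}\rceil,\quad i=1,\dots,l. \tag{7}$$

With a second, independent sample $\mathbf z'$ of size $N$, let

$$\tilde f_l=\arg\min\big\{T^\alpha_{\mathbf z'}(f):\ f\in\operatorname{span}\{f^\alpha_{\mathbf z,m_1},\dots,f^\alpha_{\mathbf z,m_l}\}\big\}. \tag{8}$$

This is the strategy of [9] with two changes: the penalty is retained, and the coefficients are fitted on fresh data. The second change matters, because for $\mathbf z'=\mathbf z$ the minimizer (8) would simply be $f^\alpha_{\mathbf z,M}$.

**Theorem 1.** *Let $f^\dagger\in\mathcal F_s$, $1<s\le b$. If $\log N\le l\le N$ and $2\le M\le N/\log^2N$, then*

$$\mathbb E\|f^\dagger-\tilde f_l\|_\rho^2\lesssim\frac{\log^3N}{N}\Big(\frac Nl\Big)^{1/(2s)}+\frac lN+\Big(\frac{\log N}{M}\Big)^{2s-1}. \tag{9}$$

We discuss the parameters and the cost before turning to the proof. Suppose that

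$$M\ge N^{2s/(4s^2-1)}\log N \tag{10}$$

and $l\le N^{1/(2s+1)}$. Then the first term of (9) dominates, and we obtain (2) up to the factor $\log^3N$. For $l\asymp N^{1/(2s+1)}$ this is the minimax rate up to the same factor.

One Cholesky factorization yields all the nested approximants in $\mathrm O(NM^2)$ operations [17]. At most $M$ of them are distinct, so (8) costs no more. With the smallest $M$ allowed by (10), the total is $o(N^2)$ as soon as $4s<4s^2-1$, that is, $s>(1+\sqrt2)/2$.

**Proof of theorem 1.** The proof has five steps.

*Step 1. Random sampling.* We use the following Bernstein inequality [21, theorem 7.7.1]. Let $Y_i$ be independent centred self-adjoint operators with $\|Y_i\|\le U$ and $\sum\mathbb EY_i^2\preceq V$. Then for $\tau\ge\|V\|^{1/2}+U/3$,

$$\mathbb P\Big(\Big\|\sum Y_i\Big\|>\tau\Big)\le8\,\frac{\operatorname{tr}V}{\|V\|}\exp\Big(-\frac{\tau^2/2}{\|V\|+U\tau/3}\Big).$$

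It passes from matrices to Hilbert space by compression to the leading eigenspaces of $V$.

Equip $\mathcal H_{\mathsf K}$ with the squared norm $\|g\|_\rho^2+\gamma\|g\|_{\mathsf K}^2$. By (4), the form $g(x_i)^2$ is represented by a positive operator $Z_i$ of norm at most $U=C\gamma^{-1/b}$. Its mean is $\mathbf C(\mathbf C+\gamma I)^{-1}$, where $\mathbf C$ is the trace class covariance operator. Take $Y_i=Z_i-\mathbb EZ_i$, $V=mU\,\mathbb EZ_1$ and $\tau=m/2$. For $m\ge8U$ the probability above is at most $C(1+1/\gamma)e^{-m/(10U)}$.

Consequently there is $C_1\ge1$ such that, for $m\le N$ and $\gamma\ge(C_1m^{-1}\log N)^b$, with probability at least $1-N^{-b-2}$,

$$\frac1m\sum_{i=1}^mg(x_i)^2+\gamma\|g\|_{\mathsf K}^2\asymp\|g\|_{[\gamma]}^2\qquad\text{for all }g\in\mathcal H_{\mathsf K}. \tag{11}$$

For $m\le M$ let $\lambda_m$ be the smallest of the numbers $\alpha,2\alpha,4\alpha,\dots$ that is at least $(C_1m^{-1}\log N)^b$. Then $\lambda_m\asymp(m^{-1}\log N)^b$. Let $\Omega$ be the event that the inputs are distinct and (11) holds for the pair $(N,\alpha)$ and for all pairs $(m,\lambda_m)$. It depends only on the inputs, and $\mathbb P(\Omega)\ge1-N^{-b-1}$.

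Introduce the inner product

$$\langle f,g\rangle_{\mathbf z}=\frac1N\sum_{i=1}^Nf(x_i)g(x_i)+\alpha\langle f,g\rangle_{\mathsf K}.$$

On $\Omega$ we have

$$\|g\|_{\mathbf z}\asymp\|g\|_{[\alpha]}\quad\text{for all }g\in\mathcal H_{\mathsf K}, \tag{12}$$

$$\|g\|_{[\lambda_m]}^2\lesssim\lambda_m\|g\|_{\mathsf K}^2\quad\text{if }g(x_1)=\dots=g(x_m)=0. \tag{13}$$

In the notation of [9], (13) is the bound $\Delta_m^2\lesssim\lambda_m$ on the approximation power.

*Step 2. Localization.* Let $Q_m$ be the projector onto $V_m^\perp$, with orthogonality understood in $\langle\cdot,\cdot\rangle_{\mathbf z}$ and $Q_0=I$. The functions

$$\phi_j=Q_{j-1}\mathsf K_{x_j}/\|Q_{j-1}\mathsf K_{x_j}\|_{\mathbf z}$$

form the Gram–Schmidt orthonormalization of $\mathsf K_{x_1},\mathsf K_{x_2},\dots$. We regard $A$ and $A_\gamma$ also as isomorphisms of $\mathcal H_{\mathsf K}$ onto its dual, with the pairing that extends $\langle\cdot,\cdot\rangle$. Then $A\mathsf K_t$ is the Dirac measure $\delta_t$.

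**Lemma 1.** *Let $1\le m\le M$, $\lambda=\lambda_m$ and $h=\lambda^{1/a}$. Put $v_{t,\gamma}=A_\gamma^{-1}\delta_t$ for $\alpha\le\gamma<\lambda$, and $v_{t,\lambda}=\lambda^{-1}\mathsf K_t$. Then on $\Omega$, for all $t\in X$ and $\alpha\le\gamma\le\lambda$,*

$$\|Q_mv_{t,\gamma}\|_{\mathbf z}\lesssim\gamma^{-1/(2b)}, \tag{14}$$

$$|\langle\phi_{m+1},v_{t,\gamma}\rangle_{\mathbf z}|\lesssim\gamma^{-1/(2b)}\min\Big\{1,\frac{h^d}{|x_{m+1}-t|^d}\Big\}. \tag{15}$$

*Proof.* Write $\mathcal H$ and $\mathcal H_\gamma$ for $\mathcal H_{\mathsf K}$ with the norms $\|\cdot\|_{\mathbf z}$ and $\|\cdot\|_{[\gamma]}$, and $\|\cdot\|_*$ for the norm of $\mathcal H^*$. The Riesz isometries of $\mathcal H$ and $\mathcal H_\gamma$ onto their duals are

$$W=\frac1N\sum_{i=1}^N\delta_{x_i}\otimes\delta_{x_i}+\alpha A\qquad\text{and}\qquad A_\gamma .$$

Let $\mathcal N$ be the Hilbert space of all $g\in\mathcal H_{\mathsf K}$ that vanish at $x_1,\dots,x_m$, with the norm $\|Ag\|_*$. For $g\in\mathcal N$, relations (12), (13) and $\alpha\le\lambda$ give

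$$\|g\|_{[\lambda]}^2\lesssim\lambda\langle Ag,g\rangle\lesssim\lambda\|Ag\|_*\|g\|_{[\lambda]} .$$

Hence

$$\|g\|_{[\lambda]}\lesssim\lambda\|Ag\|_*,\qquad g\in\mathcal N. \tag{16}$$

Let $B:\mathcal N\to\mathcal H^*$ be the restriction of $A$. Then $G=B^*W^{-1}B$ is the Riesz isometry of $\mathcal N$. Since $\langle W^{-1}Ag,\mathsf K_x\rangle_{\mathbf z}=g(x)$, the operator $W^{-1}B$ maps $\mathcal N$ isometrically onto $V_m^\perp$. Therefore $Q_m=W^{-1}BG^{-1}B^*$. As $B^*\mathsf K_x=\delta_x$, we get

$$WQ_m\mathsf K_x=BG^{-1}\delta_x,\qquad\|Q_m\mathsf K_x\|_{\mathbf z}=\|\delta_x\|_{\mathcal N^*}. \tag{17}$$

By (4) and (16), $\|\delta_t\|_{\mathcal N^*}\lesssim\lambda^{1-1/(2b)}$, which proves (14) for $\gamma=\lambda$. For $\gamma<\lambda$,

$$\|v_{t,\gamma}\|_{\mathbf z}\lesssim\|v_{t,\gamma}\|_{[\gamma]}=\|\delta_t\|_{\mathcal H_\gamma^*}\lesssim\gamma^{-1/(2b)} .$$

Now put $x=x_{m+1}$. If $|x-t|<h$, then (15) follows from (14). Otherwise let $\varepsilon=h/|x-t|$ and take $\chi$ from (6). Multiplication by $\chi$ acts on $\mathcal H$, $\mathcal H_\gamma$ and $\mathcal N$, and by transposition on their duals. Call an operator $T$ between two of these spaces *almost local* if

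$$\|\partial^kT\|\lesssim\varepsilon^k,\qquad k=0,\dots,d.$$

We have $\partial(ST)=(\partial S)T+S\,\partial T$, $\partial(T^*)=-(\partial T)^*$ and $\partial(T^{-1})=-T^{-1}(\partial T)T^{-1}$. Thus products and transposes of almost local operators are almost local, and so is the inverse of an almost local Riesz isometry.

Let $1\le k\le d$. The operator $\partial^kA$ is symmetric or antisymmetric on $D(A)$. Interpolating between (6) and its transpose gives

$$\lambda|\langle(\partial^kA)g,f\rangle|\lesssim\varepsilon^k\|g\|_{[\lambda]}\|f\|_{[\lambda]},\qquad f,g\in\mathcal H_{\mathsf K}. \tag{18}$$

For $\gamma\le\lambda$ we have $\|g\|_{[\lambda]}^2\le(\lambda/\gamma)\|g\|_{[\gamma]}^2$. Moreover, $\partial^kA_\gamma=\gamma\,\partial^kA$ and $\partial^kW=\alpha\,\partial^kA$, because the empirical part of $W$ commutes with $\chi$. Hence (18) and (12) show that $A_\gamma$ and $W$ are almost local.

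To treat $B$, split $g\in\mathcal N$ into $g_1=A_\alpha^{-1}g$ and $g_2=\alpha AA_\alpha^{-1}g$. Applying (6) to $g_1$ and (18) to $g_2$, we obtain

$$\lambda|\langle(\partial^kA)g,f\rangle|\lesssim\varepsilon^k\Big(\|A_\lambda g_1\|+\sqrt{\lambda/\alpha}\,\|g_2\|_{[\lambda]}\Big)\|f\|_{[\alpha]} .$$

For every $\tau\ge0$, both

$$\frac{1+\lambda\tau}{1+\alpha\tau}\qquad\text{and}\qquad\sqrt{1+\lambda\tau}\;\frac{\sqrt{\lambda\tau}\sqrt{\alpha\tau}}{1+\alpha\tau}$$

are at most $(1+\lambda\tau)(1+\alpha\tau)^{-1/2}$. By the spectral theorem, each of the two terms in the bracket is therefore at most

$$\|A_\lambda A_\alpha^{-1/2}g\|\le\|g\|+\lambda\|A_\alpha^{-1/2}Ag\|\lesssim\lambda\|Ag\|_* ,$$

where we used (16) and (12). So $B$ is almost local, and then so are $G$ and $G^{-1}$.

Define $T:\mathcal N^*\to\mathcal H_\gamma$ by $T=A_\gamma^{-1}BG^{-1}$ if $\gamma<\lambda$, and by $T=\lambda^{-1}G^{-1}$ if $\gamma=\lambda$. These formulas involve the embeddings $\mathcal H^*\to\mathcal H_\gamma^*$ and $\mathcal N\to\mathcal H_\lambda$. They commute with $\chi$, and by (12) and (16) their norms are $\mathrm O(1)$ and $\mathrm O(\lambda)$. Hence $T$ is almost local.

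By (17), $\langle Q_m\mathsf K_x,v_{t,\gamma}\rangle_{\mathbf z}=(T\delta_x)(t)$. Each application of $\partial$ to $T$ multiplies this number by $\chi(x)-\chi(t)=1$. Therefore, by (4) and (17),

$$|(T\delta_x)(t)|=|((\partial^dT)\delta_x)(t)|\lesssim\gamma^{-1/(2b)}\varepsilon^d\,\|Q_m\mathsf K_x\|_{\mathbf z},$$

which is (15). □

*Step 3. Coefficients of the target function.* Put $f_\gamma=A_\gamma^{-1}f^\dagger$ and $u_\gamma=f^\dagger-f_\gamma=\gamma Af_\gamma$. Then

$$f_\gamma=\gamma^{-1}Lu_\gamma,\qquad f_\gamma-f_{2\gamma}=\tfrac12A_\gamma^{-1}u_{2\gamma}. \tag{19}$$

By (3) and (4),

$$\|f_\gamma-f_{2\gamma}\|_{[\gamma]}\lesssim\gamma^{(s-1/2)/b},\qquad\|f_\gamma-f_{2\gamma}\|_\infty\lesssim\gamma^{(s-1)/b}.$$

Summing over dyadic $\gamma$, and using $s>1$ and $f_1=Lu_1$, we get

$$\|u_\alpha\|^2\lesssim M^{1-2s},\qquad\|f^\dagger\|_\infty\lesssim1. \tag{20}$$

In the notation of lemma 1, (19) also yields

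$$f_\alpha=\sum_{\gamma\in\{\alpha,2\alpha,\dots,\lambda_m\}}\int_Xv_{t,\gamma}\,w_\gamma(t)\,dt, \tag{21}$$

where $w_{\lambda_m}=u_{\lambda_m}$ and $w_\gamma=u_{2\gamma}/2$ for smaller $\gamma$. The functions $w_\gamma$ are not random, and

$$\sum_\gamma\gamma^{-1/(2b)}\|w_\gamma\|_{L_1}\lesssim\lambda_m^{(s-1/2)/b}\lesssim(m^{-1}\log N)^{s-1/2}.$$

Taking $m=M$ and using (14), we find that on $\Omega$

$$\|Q_Mf_\alpha\|_{\mathbf z}^2\lesssim(M^{-1}\log N)^{2s-1}. \tag{22}$$

Next let $\theta_j=\langle f_\alpha,\phi_j\rangle_{\mathbf z}$ and take $m=j-1$. Balls of radius $r$ have measure $\mathrm O(r^d)$. Hence the expectation of the minimum in (15) is $\lesssim h^d\log N\lesssim j^{-1}\log^2N$, uniformly in $t$. From (15) and (21) we conclude that

$$\mathbb E\big[1_\Omega|\theta_j|\big]\lesssim j^{-s-1/2}\log^{s+3/2}N,\qquad2\le j\le M. \tag{23}$$

*Step 4. Regularized projections.* Let $F\subset\mathcal H_{\mathsf K}$ be a finite-dimensional subspace, and let $\Omega_0$ be an event on which (12) holds. Both may depend on the inputs of $\mathbf z$ and on data independent of $\mathbf z$, but not on the outputs of $\mathbf z$. We claim that the minimizer $\hat f_F$ of $T^\alpha_{\mathbf z}$ over $F$ satisfies

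$$\mathbb E\big[1_{\Omega_0}\|\hat f_F-f_\alpha\|_{[\alpha]}^2\big]\lesssim\mathbb E\Big[1_{\Omega_0}\Big(\min_{g\in F}\|g-f_\alpha\|_{[\alpha]}^2+\frac{\dim F}N\Big)\Big]+M^{1-2s}. \tag{24}$$

Indeed, the normal equations read $\langle\hat f_F,g\rangle_{\mathbf z}=N^{-1}\sum y_ig(x_i)$ for $g\in F$. Since $\alpha\langle f_\alpha,g\rangle_{\mathsf K}=\langle u_\alpha,g\rangle$, they give

$$\langle\hat f_F-f_\alpha,g\rangle_{\mathbf z}=\frac1N\sum_i\xi_ig(x_i)+\Big(\frac1N\sum_iu_\alpha(x_i)g(x_i)-\langle u_\alpha,g\rangle\Big).$$

Sum the squares over a basis of $F$ that is orthonormal in $\langle\cdot,\cdot\rangle_{\mathbf z}$. The noise term contributes at most $\dim F/N$ in conditional expectation. On $\Omega_0$, the bracket is a functional of $g$ whose squared norm is $\lesssim N^{-1}\sum u_\alpha(x_i)^2+\|u_\alpha\|^2$. By (20), this bound has expectation $\mathrm O(M^{1-2s})$. The Pythagorean theorem and (12) now give (24).

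*Step 5. A good combination.* The normal equations show that

$$f^\alpha_{\mathbf z,m}=\sum_{j\le m}\hat\theta_j\phi_j,\qquad\hat\theta_j=\frac1N\sum_iy_i\phi_j(x_i).$$

Consider the blocks $I_i=\{j:m_{i-1}<j\le m_i\}$, where $m_0=0$. If $J$ is a union of blocks, then $\hat f_J=\sum_{j\in J}\hat\theta_j\phi_j$ is a combination of the approximants $f^\alpha_{\mathbf z,m_i}$ with coefficients in $\{-1,0,1\}$. It is also the minimizer of $T^\alpha_{\mathbf z}$ over $\operatorname{span}\{\phi_j:j\in J\}$.

Put $m_*=\max\{l,(N/l)^{1/(2s)}\log^3N\}$. Let $J$ consist of all blocks with $m_{i-1}<m_*$, together with those remaining blocks for which $\sum_{j\in I_i}\theta_j^2>|I_i|/N$. This set does not depend on the outputs.

Since $l\ge\log N$, we have $M^{1/l}\le1+2l^{-1}\log N\le3$. The blocks with $m_{i-1}<m_*$ therefore contain at most $4m_*$ indices in total. Each remaining block has $|I_i|\le3m_{i-1}l^{-1}\log N$, so that

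$$\min\Big\{\sum_{j\in I_i}\theta_j^2,\frac{|I_i|}N\Big\}\le\sqrt{\frac{|I_i|}N}\sum_{j\in I_i}|\theta_j|\le\sqrt{\frac{3\log N}{lN}}\sum_{j\in I_i}\sqrt j\,|\theta_j| .$$

By (23) and $s>1$,

$$\mathbb E\Big[1_\Omega\Big(\sum_{j\le M,\ j\notin J}\theta_j^2+\frac{|J|}N\Big)\Big]\lesssim\frac{m_*}N+\frac{m_*^{1-s}\log^{s+2}N}{\sqrt{lN}}\lesssim\frac{m_*}N .$$

The last inequality holds because $m_*^s\ge(N/l)^{1/2}\log^{3s}N$ and $3s\ge s+2$.

Denote the right-hand side of (9) by $r_l$. The last bound, (22) and (24) give $\mathbb E[1_\Omega\|\hat f_J-f_\alpha\|_{[\alpha]}^2]\lesssim r_l$.

Let $\Omega'$ be the event that (12) holds for $\mathbf z'$. Apply (24) to $\mathbf z'$ and to the span in (8), which has dimension at most $l$ and contains $\hat f_J$. We obtain

$$\mathbb E\big[1_{\Omega\cap\Omega'}\|\tilde f_l-f_\alpha\|_{[\alpha]}^2\big]\lesssim r_l. \tag{25}$$

Together with (20), this bounds the contribution of $\Omega\cap\Omega'$ to (9).

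Finally, $\alpha\|\tilde f_l\|_{\mathsf K}^2\le T^\alpha_{\mathbf z'}(0)$. By (20), the expectation of $T^\alpha_{\mathbf z'}(0)$ given all the inputs is $\mathrm O(1)$. The complement of $\Omega\cap\Omega'$ thus contributes $\mathrm O(\alpha^{-1}N^{-b-1})=\mathrm O(1/N)$. □

## 3. Choosing the number $l$ of approximants

Theorem 1 needs about $N^{1/(2s+1)}$ approximants to reach the minimax rate. One might hope to manage with fewer by using other subsamples, several kernels or other regularization schemes. We show that this can save only logarithmic factors.

An estimator is called linear if it has the form $\sum_{i=1}^Ny_ig_i$. The functions $g_i\in L_2(X,\rho_X)$ may depend on the inputs, on $\rho_X$ and on independent auxiliary randomness.

**Theorem 2.** *Let $1<s\le b$, and let the noise take the values $\pm1$ with equal probabilities, independently of the inputs. There is $c>0$ with the following property. If $1\le l\le cN^{1/(2s+1)}/\log N$, then for any linear estimators $\hat f_1,\dots,\hat f_l$ there is $f^\dagger\in\mathcal F_s$ such that, with probability at least $1/2$,*

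$$\inf_{c_1,\dots,c_l\in\mathbb R}\Big\|f^\dagger-\sum_{i=1}^lc_i\hat f_i\Big\|_\rho^2\ge\frac cN\Big(\frac N{l\log N}\Big)^{1/(2s)}. \tag{26}$$

*The same holds for $\hat f_i=f^{\alpha_i}_{\mathbf z,m_i}$ when the infimum is also taken over all $\alpha_i>0$ and $m_i\le N$.*

The infimum is taken after the data have been drawn, so the coefficients may depend on both the target and the noise. They are also unbounded, which prevents us from discretizing them directly. We discretize an associated family of orthogonal projectors instead.

**Proof of theorem 2.** Put

$$k=5000\,l\log N,\qquad n=\lfloor c_0(N/k)^{1/(2s)}\rfloor,$$

where $c_0\le1$ is fixed below. If $c$ is small enough, then $1024\le k\le n\le N^{1/(2s)}$.

*A random target.* By translating and dilating one smooth bump in an interior coordinate patch, we obtain functions $\psi_1,\dots,\psi_n$ with disjoint supports of diameter $\asymp n^{-1/d}$ such that

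$$\|\psi_j\|_\rho=1,\qquad\|\psi_j\|_\infty\lesssim n^{1/2},\qquad\|\psi_j\|_{L_1}\lesssim n^{-1/2},\qquad\|A\psi_j\|_{L_1}\lesssim n^{b-1/2}.$$

For the last bound, use $\|A\psi_j\|\lesssim n^b$ and the Cauchy–Schwarz inequality within distance $n^{-1/d}$ of the support. Further away, use the standard bound $C|x-t|^{-d-a}$ for the off-diagonal kernel of an operator of order $a$. By (5),

$$\|\psi_j-A_\gamma^{-1}\psi_j\|_{L_1}\lesssim n^{-1/2}\min\{1,\gamma n^b\}\le n^{s-1/2}\gamma^{s/b}.$$

Let $\eta_1,\dots,\eta_n$ be independent of each other and of the inputs and noise. Each takes the values $\pm\sqrt{n/k}$ with probability $k/(2n)$ apiece, and is zero otherwise. Set

$$f^\dagger=N^{-1/2}\sum_{j=1}^n\eta_j\psi_j .$$

This function satisfies (3) with $CN^{-1/2}n^{s-1/2}\sum|\eta_j|$ in place of $R$. The mean of this quantity is $Cn^s\sqrt{k/N}\le Cc_0^s$. We fix $c_0$ so small that, by Markov's inequality, $f^\dagger\in\mathcal F_s$ with probability at least $3/4$.

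The vector of outputs is $y=\Psi\eta+\xi$, where $\Psi_{ij}=N^{-1/2}\psi_j(x_i)$. The columns of $\Psi$ are orthogonal, and their squared norms have mean $1$ and variance $\mathrm O(n/N)$. Hence $\|\Psi\|^2\le2$ with probability $1-\mathrm O(n^2/N)=1-o(1)$. We condition on such inputs and on the auxiliary randomness.

*Reduction to projectors.* For fixed values of the parameters, the combination $\hat f$ in (26) is linear in $y$. Thus $\sqrt N\langle\hat f,\psi_j\rangle_\rho=(Hy)_j$ for some $n\times N$ matrix $H$. By Bessel's inequality,

$$N\|\hat f-f^\dagger\|_\rho^2\ge|Hy-\eta|^2=|Dw|^2,\qquad D=[\,H,\ H\Psi-I\,],\quad w=(\xi,\eta).$$

Whatever $H$ is, the map $v\mapsto(\Psi v,-v)$ is a right inverse of $D$ of norm at most $\sqrt3$. So $D$ has rank $n$, and $\operatorname{dist}(w,\ker D)\le\sqrt3\,|Dw|$. In terms of the rank $n$ projector $P=D^\top(DD^\top)^{-1}D$, this gives

$$3N\|\hat f-f^\dagger\|_\rho^2\ge|Pw|^2. \tag{27}$$

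*One projector.* The coordinates of $w$ are independent and centred, have variance $1$, and are bounded by $\kappa=\sqrt{n/k}$. As in [20], we use Talagrand's inequality [10, corollary 4.10]: a convex 1-Lipschitz function of such a vector deviates from its median by $\tau$ or more with probability at most $4e^{-\tau^2/(16\kappa^2)}$.

We have $\mathbb E|Pw|^2=n$. Integrating the tail bound shows that the median of $|Pw|$ is at least $\sqrt n-8\kappa\ge\frac34\sqrt n$. Hence, for each fixed $P$,

$$\mathbb P\big(|Pw|\le\sqrt n/2\big)\le4e^{-k/256}. \tag{28}$$

*All projectors.* In the first part of the theorem, $D$ is affine in $c_1,\dots,c_l$. In the second part, fix the sizes $m_i$, which can be done in at most $N^l$ ways. By Cramer's rule, $f^{\alpha_i}_{\mathbf z,m_i}$ is a rational function of $\alpha_i$ of degree at most $N$, with a denominator that is positive for $\alpha_i>0$. Multiplying $D$ by the product of these denominators leaves $P$ unchanged and makes $D$ a polynomial of degree at most $lN+1$.

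In both cases the entries of $P$ have the form $p_{ij}/q$ with $q=\det(DD^\top)>0$. Here $p_{ij}$ and $q$ are polynomials of degree at most $N^3$ in at most $2l$ variables. Consider the polynomials

$$p_{ij}-uN^{-2}q,\qquad 1\le i,j\le N+n,\quad u\in\mathbb Z,\ |u|\le N^2 .$$

There are at most $12N^4$ of them. By Warren's theorem, in the form of [7, corollary 2.1], $p$ polynomials of degree at most $r$ in $v\le p$ variables have at most $(8erp/v)^v$ sign vectors in $\{-1,0,1\}^p$. The sizes and the sign vectors therefore divide all parameter values into at most $N^{17l}$ classes.

Two projectors $P,P'$ from one class differ by at most $N^{-2}$ in each entry, so $\|P-P'\|\le2/N$. Since $|w|^2\le2N$, we get $|(P-P')w|\le\sqrt n/4$.

Apply (28) to one representative of each class. Since $4N^{17l}e^{-k/256}=o(1)$, with probability $1-o(1)$ we have $|Pw|\ge\sqrt n/4$ for all parameter values at once. By (27), the infimum in (26) is then at least $n/(48N)$.

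This event and the event $f^\dagger\in\mathcal F_s$ occur together with probability at least $3/4-o(1)\ge1/2$. Averaging over $\eta$ shows that some fixed $f^\dagger\in\mathcal F_s$ has the required property. □

Under (10), and for $\log N\le l\le cN^{1/(2s+1)}/\log N$, the bounds (9) and (26) differ by a factor $\mathrm O(\log^4N)$. In this sense nested plain Nyström approximants form an optimal family among all families of $l$ linear estimators.

The best $l$ depends on $s$, but one more aggregation removes this dependence. Let $\Lambda$ be the set of numbers $2^i\lceil\log N\rceil\le N$, $i\ge0$. With a third independent sample $\mathbf z''$ of size $N$, let $\tilde f$ minimize $T^\alpha_{\mathbf z''}$ over $\operatorname{span}\{\tilde f_l:l\in\Lambda\}$.

This space has dimension $\mathrm O(\log N)$ and contains some $\tilde f_l$ with $l\asymp N^{1/(2s+1)}$. We apply (24) to $\mathbf z''$, bound the minimum there by (25), and treat the exceptional event as at the end of step 5. Since the exponent in (10) decreases with $s$, we arrive at the following result.

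**Theorem 3.** *Let $1<s_0\le b$ and $M=\lceil N^{2s_0/(4s_0^2-1)}\log N\rceil$. Then for every $s\in[s_0,b]$ and $f^\dagger\in\mathcal F_s$,*

$$\mathbb E\|f^\dagger-\tilde f\|_\rho^2\lesssim N^{-2s/(2s+1)}\log^3N .$$

The estimator $\tilde f$ does not use $s$, $R$ or $\rho_X$, and it costs $\mathrm O(NM^2\log N)$ operations. Its construction is summarized below.

**Algorithm.** Aggregation of nested Nyström approximants

*Input:* samples $\mathbf z,\mathbf z',\mathbf z''$, kernel $\mathsf K$, maximal size $M$, and $\alpha=M^{-b}$.

1. Compute $f^\alpha_{\mathbf z,m}$ for $m=1,\dots,M$ from one Cholesky factorization.
2. For each $l\in\Lambda$, select the sizes (7) and compute $\tilde f_l$ by (8).
3. Return the minimizer $\tilde f$ of $T^\alpha_{\mathbf z''}$ over the span of the $\tilde f_l$.

Every step consists of solving linear systems, and no thresholding is involved.

## 4. Illustration by a model problem

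We illustrate the results analytically with the first example of [9], which is setting (a). For $s=b=2$, condition (3) holds with a suitable $R$ for every absolutely continuous $f$ whose derivative has bounded variation. Indeed, such a function equals $\int\mathsf K_t\,d\mu(t)$ with

$$\mu=-f''+(f(0)-f'(0))\,\delta_0+f'(1)\,\delta_1 .$$

In particular, the test function of [9] is $\min\{x,1-x\}=2\mathsf K_{1/2}-\mathsf K_0-\mathsf K_1$. Table 1 lists the consequences of theorems 1 and 2 for this class.

**Table 1.** Worst-case squared error on $\mathcal F_2$ in setting (a), with logarithmic factors omitted.

| Method | Squared error |
|---|---|
| KRR or one Nyström approximant, with oracle $\alpha$ and $m$ | at least $N^{-3/4}$ |
| Oracle combination of any $l\le N^{1/5}$ linear estimators | at least $N^{-3/4}l^{-1/4}$ |
| Aggregator $\tilde f_l$ with $\log N\le l\le N^{1/5}$ | at most $N^{-3/4}l^{-1/4}$ |
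| Aggregator $\tilde f$ | at most $N^{-4/5}$, the minimax rate |

Up to logarithms, the last two rows need a subsample of size $N^{4/15}$ and $N^{23/15}$ operations. The first row includes the approximant built on the union of the subsamples. Its order does not change if that approximant is trained on all $3N$ observations.

These results have some limits. The lower bounds concern the worst case over the class and do not refer to the particular test function. The upper bound is proved for nested subsamples and for coefficients fitted on fresh data, so it does not by itself account for the numerical results of [9]. We do not know whether independently drawn subsamples also attain (2), or whether the logarithmic factors can be removed. Gaussian kernels, and domains with boundary other than (a), are not covered.

## References

[1] Cavalier L and Tsybakov A B 2001 Penalized blockwise Stein's method, monotone oracles and sharp adaptive estimation *Math. Methods Stat.* **10** 247–82

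[2] Charikar M, Chen K and Farach-Colton M 2004 Finding frequent items in data streams *Theor. Comput. Sci.* **312** 3–15

[3] Chen J, Pereverzyev S Jr and Xu Y 2015 Aggregation of regularized solutions from multiple observation models *Inverse Problems* **31** 075005

[4] Ciesielski Z 1966 Properties of the orthonormal Franklin system, II *Stud. Math.* **27** 289–323

[5] Donoho D L and Johnstone I M 1998 Minimax estimation via wavelet shrinkage *Ann. Stat.* **26** 879–921

[6] Gimperlein H and Grubb G 2014 Heat kernel estimates for pseudodifferential operators, fractional Laplacians and Dirichlet-to-Neumann operators *J. Evol. Equ.* **14** 49–83 arXiv:1302.6529

[7] Goldberg P W and Jerrum M R 1995 Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers *Mach. Learn.* **18** 131–48

[8] Jaffard S 1990 Propriétés des matrices « bien localisées » près de leur diagonale et quelques applications *Ann. Inst. Henri Poincaré C* **7** 461–76

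[9] Kriukova G, Pereverzyev S Jr and Tkachenko P 2017 Nyström type subsampling analyzed as a regularized projection *Inverse Problems* **33** 074001

[10] Ledoux M 2001 *The Concentration of Measure Phenomenon* (Providence, RI: American Mathematical Society)

[11] Lin J and Cevher V 2018 Optimal rates of sketched-regularized algorithms for least-squares regression over Hilbert spaces arXiv:1803.04371

[12] Lu S, Mathé P and Pereverzyev S Jr 2018 Analysis of regularized Nyström subsampling for regression functions of low smoothness arXiv:1806.00826

[13] Mammen E and van de Geer S 1997 Locally adaptive regression splines *Ann. Stat.* **25** 387–413

[14] Peng J 2023 Model averaging: a shrinkage perspective arXiv:2309.14596

[15] Peng J 2026 Optimal rates for aggregation of affine estimators arXiv:2609.07166

[16] Rastogi A and Sampath S 2017 Manifold regularization based on Nyström type subsampling arXiv:1710.04872

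[17] Rudi A, Camoriano R and Rosasco L 2015 Less is more: Nyström computational regularization *Advances in Neural Information Processing Systems* vol 28 arXiv:1507.04717

[18] Schäfer F, Sullivan T J and Owhadi H 2021 Compression, inversion, and approximate PCA of dense kernel matrices at near-linear computational complexity *Multiscale Model. Simul.* **19** 688–730

[19] Stone C J 1982 Optimal global rates of convergence for nonparametric regression *Ann. Stat.* **10** 1040–53

[20] Tao T and Vu V 2006 On random ±1 matrices: singularity and determinant *Random Struct. Algorithms* **28** 1–23

[21] Tropp J A 2015 An introduction to matrix concentration inequalities *Found. Trends Mach. Learn.* **8** 1–230

[22] Wang C and Wang Y 2026 Random projections for spectral algorithms: optimal rates in Sobolev norms arXiv:2610.30948
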